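# Phase Retrieval of Sparse Bandlimited Signals by Trilateration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yapar, Pohl and Boche showed that almost every sparse multiband signal can be recovered, up to a global phase, from the amplitude samples of a modulated wideband converter. This note gives a short, self-contained proof of their theorem. The samples are read as distances in the complex plane, so that no finite-dimensional phase retrieval problem has to be solved and no local phases have to be matched. Apart from the sampling theorem, the proof needs only a perpendicular bisector and one polynomial. It also lowers the sampling rate from eight to six times the Landau rate.

## 1. Introduction

Many detectors record the intensity of a wave and lose its phase. For vectors, the loss can be compensated by suitably designed measurements [2, 3, 4], and sparsity can be exploited in a subsequent compressive sensing stage [5, 6]. For bandlimited functions, the real case was treated in [7] and the complex case in [8]. Yapar, Pohl and Boche [1] combined these ideas with the modulated wideband converter of [9] to recover multiband signals with unknown band locations. Theirs is the only proof of this result known to us (we have not seen the text of the related conference paper [10]).

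The proof in [1] first solves a phase retrieval problem in $\mathbb C^M$ at every sampling instant. For this it invokes a theorem of [4], which recovers rank-one $2\times2$ matrices through an identity for equiangular tight frames [3], factorizes them, and aligns the factors. One unknown phase per instant remains, and a second family of phase retrieval problems is solved to match these phases. The frame identity could be replaced by a polarization argument such as [11, Lemma 3.1], but the local problems and their matching would remain.

In this note, we fix the phase of a single sample and locate every other unknown from its distances to three points that are already known. This one step replaces both the phase retrieval stage and the phase matching stage of [1]. The sampling system, the bound $M\ge2N$ and the nonvanishing condition on the signal are those of [1].

The ingredients are classical. Measuring against a reference is the principle of holography. Ni, Yue, Cheung and So [12] treated finite-dimensional phase retrieval as localization from distances, which is the closest precedent for our first step. Related plane geometry appears in [13], and schemes with three intensities per unknown in [14, 15]. Our second step is the usual Vandermonde argument [16, Sec. 2.2]. What we add is the observation that the whole system of [1] can be decoded in this way.

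## 2. Signal Model and Notations

**General notations.** Fix $\Omega>0$, and put $T=1/\Omega$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. A *baseband signal* is a continuous $g\in L^2(\mathbb R)$ whose Fourier transform $\widehat g(f)=\int g(t)e^{-2\pi ift}\,dt$ vanishes outside $[-\Omega/2,\Omega/2]$. We write $g[n]=g(nT)$. By Shannon's sampling theorem, every baseband signal satisfies

$$g(t)=\sum_{n\in\mathbb Z}g[n]\operatorname{sinc}(\Omega t-n),\tag{1}$$

with convergence in $L^2(\mathbb R)$ and uniformly on $\mathbb R$.

**Signal model.** There are $L=2L_0+1$ frequency bands $[l\Omega-\Omega/2,\;l\Omega+\Omega/2]$, $|l|\le L_0$. A signal of finite energy with spectrum in their union has a unique decomposition

$$x(t)=\sum_{|l|\le L_0}x_l(t)\,e^{2\pi il\Omega t}\tag{2}$$

with baseband signals $x_l$. For $N\ge1$, let $\mathcal S_N$ be the set of signals for which at most $N$ of the $x_l$ are nonzero. The receiver is not told which ones these are.

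## 3. Measurement Setup

We recall the two parts of the sampling system of [1] and then choose its modulators. Throughout, $M\ge2N$.

**Modulated wideband converter** ([1, Fig. 1]). A branch multiplies $x$ by a $T$-periodic function $p$ and applies an ideal low-pass filter with cutoff $\Omega/2$. Expand the product using (2). The filter keeps exactly the terms in which the exponentials cancel, so

$$p(t)=\sum_{|l|\le L_0}a_l\,e^{-2\pi il\Omega t}\qquad\text{produces}\qquad y=\sum_{|l|\le L_0}a_l\,x_l .\tag{3}$$

The converter has modulators $p_{k,m}$ of this form, for $k=1,\dots,4$ and $m=1,\dots,M-1$. It records the intensities $|y_{k,m}[n]|^2$, $n\in\mathbb Z$, of their outputs.

**Delay unit** ([1, Fig. 2]). One further modulator $p_0$ produces an output $y_0$, which is combined with its own delay by $T$. With $u=y_0[n]$ and $v=y_0[n-1]$, the unit records

$$|au+\bar bv|^2,\qquad|\bar bu+av|^2,\qquad|au-\bar bv|^2,\qquad|-\bar bu+av|^2,$$

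where $a=\sqrt{(1-1/\sqrt3)/2}$ and $b=e^{5\pi i/4}\sqrt{(1+1/\sqrt3)/2}$ are the constants of [1]. In terms of $r=\bar b/a$, this amounts to knowing

$$|u\pm rv|\qquad\text{and}\qquad|v\pm ru| .\tag{4}$$

Put $(w_1,w_2,w_3)=(r,-r,1/r)$. These points are not collinear, because $\pm r$ lie on one diagonal of the complex plane and $1/r$ lies on the other. Since $|u-v/r|=|v-ru|/|r|$, the numbers (4) give $|u-w_kv|$ for $k=1,2,3$. By symmetry they also give $|v-w_ku|$.

**Choice of the modulators.** For $m=0,\dots,M-1$, let $q_m$ be the modulator (3) with coefficients $a_l=l^m$, where $0^0=1$. Its output samples are the moments

$$z_m[n]=\sum_{|l|\le L_0}l^m\,x_l[n].\tag{5}$$

In particular, $z_0[n]=x(nT)$ by (2). We choose

$$p_0=p_{4,m}=q_0,\qquad p_{k,m}=q_m-w_k\,q_0\quad(k=1,2,3).\tag{6}$$

For all $n\in\mathbb Z$, $1\le m<M$ and $k=1,2,3$, the measurements then provide

$$|z_0[0]|,\qquad\big|z_0[n\pm1]-w_kz_0[n]\big|,\qquad\big|z_m[n]-w_kz_0[n]\big| .\tag{7}$$

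## 4. Recovery Procedure

Let $x\in\mathcal S_N$ satisfy $z_0[n]\ne0$ for all $n$. A global phase factor changes no measurement, so we may assume $z_0[0]>0$. Then $z_0[0]$ is known from (7).

**I. Trilateration.** A point of the plane is determined by its distances from three non-collinear anchors. Indeed, if two different points had the same distances, all three anchors would lie on their perpendicular bisector.

Suppose that $z_0[n]$ is known. Since it is nonzero, the anchors $w_kz_0[n]$, $k=1,2,3$, are known and not collinear. By (7), we have their distances from each of

$$z_0[n-1],\quad z_0[n+1],\quad z_1[n],\ \dots,\ z_{M-1}[n].$$

So all these numbers are determined. Induction from $n=0$ in both directions determines $z_m[n]$ for all $m$ and $n$.

**II. Separation of the bands.** For each $n$, only one vector $(x_l[n])_l$ with at most $N$ nonzero entries has the moments (5). Indeed, the difference $d$ of two such vectors is supported on a set $J$ with $|J|\le2N\le M$. By linearity,

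$$\sum_{l\in J}P(l)\,d_l=0$$

for every polynomial $P$ of degree less than $M$. For $j\in J$, the choice $P(s)=\prod_{l\in J\setminus\{j\}}(s-l)$ gives $d_j=0$.

**III. Interpolation.** The samples $x_l[n]$ give each $x_l$ by (1), and hence $x$ by (2).

**Summary.** Every step leaves a single candidate. We have therefore proved the theorem of [1], in the following form.

> **Theorem 1.** Let $M\ge2N$. With the modulating functions (6), every $x\in\mathcal S_N$ such that $x(nT)\ne0$ for all $n\in\mathbb Z$ can be reconstructed, up to a global phase factor, from the phaseless samples of the converter and the delay unit. The only signals in $\mathcal S_N$ with the same samples are $e^{i\theta}x$, $\theta\in\mathbb R$.

*Remark.* The modulators depend neither on $x$ nor on its bands. The condition $x(nT)\neq0$ says that the output of $p_0$ has no vanishing sample, which is the condition imposed in the second remark after the theorem in [1]. For any fixed nonempty set of bands, $x\mapsto x(nT)$ is a nonzero continuous linear functional. The excluded signals thus form a countable union of closed hyperplanes, which is a meagre set. In this sense almost every signal is recovered.

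*Remark.* No choice of periodic modulators avoids an exceptional set. For a set $I$ of $N$ band indices, consider

$$x^\pm(t)=\big[\operatorname{sinc}(\Omega t+1)\pm\operatorname{sinc}(\Omega t-1)\big]\sum_{l\in I}e^{2\pi il\Omega t}.$$

The occupied components have the sample $1$ at $n=-1$, the sample $\pm1$ at $n=1$, and zeros elsewhere. No measurement involves both of these instants. So $x^+$ and $x^-$ give the same data, although they are not proportional.

## 5. Discussion

Nothing in this section is needed for the proof of Theorem 1.

**Computation.** Steps I and II can be carried out by linear algebra. In Step I, let $u=z_0[n]$ and let $\delta_k=|v-w_ku|$ be the distances of the unknown point $v$. Subtracting their squares gives the nonsingular real $2\times2$ system

$$2\operatorname{Re}\big(\bar v\,(w_k-w_1)u\big)=(|w_k|^2-|w_1|^2)|u|^2-\delta_k^2+\delta_1^2,\qquad k=2,3.$$

In Step II, Prony's method (see [16, Sec. 2.2]) avoids a search over supports. Choose a nonzero polynomial $H(s)=\sum_{j=0}^Nh_js^j$ that solves the $N$ homogeneous equations

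$$0=\sum_{j=0}^Nh_j\,z_{m+j}[n]=\sum_l l^mH(l)\,x_l[n],\qquad0\le m<N.$$

The argument of Step II, now with $|J|\le N$, shows that $H(l)x_l[n]=0$ for all $l$. Hence the support lies among the at most $N$ band indices at which $H$ vanishes. On these indices, (5) is a Vandermonde system of full column rank.

**Sampling rate.** At each instant, Step I reads $3(M-1)$ samples of the converter. It reads only three of the four samples (4), since the induction crosses each pair of neighboring instants in one direction. Beyond these, it needs the single number $|z_0[0]|$. For $M=2N$ the average rate is $6N\Omega$, or six times the Landau rate $N\Omega$, compared with $8N\Omega$ in [1]. A corresponding saving in finite dimensions was suggested in [5, Sec. 7]. We do not claim that this rate is optimal.

**Extensions and variants.** The proof also covers the particular modulators of [1]. There the vector $(z_m[n])_m$ equals $\mathbf B\,(x_l[n])_l$, where $\mathbf B$ is any $M\times L$ matrix in which every $2N$ columns are linearly independent. The converter delivers (4) with $(u,v)=(z_0[n],z_m[n])$, so the distances in (7) are again available. The parallelogram law turns (4) into $|u|^2+|r|^2|v|^2$ and $|v|^2+|r|^2|u|^2$. Since $|r|\ne1$, these give $|u|$, and in particular $|z_0[0]|$. Step I now applies unchanged, and Step II is the hypothesis on $\mathbf B$.

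**Phase propagation.** As in [1], the reference $z_0[n]$ is passed from one instant to the next, so measurement errors may accumulate. Moreover, the triangle of anchors shrinks with $|z_0[n]|$. Like the original theorem, Theorem 1 concerns exact data and makes no assertion about stability.
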